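# Full Acceleration of Replica Exchange MCMC from Polylogarithmic Mini-Batches via Multiscale Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange can accelerate Langevin sampling exponentially, but its swaps compare the energies of distant points, which mini-batches estimate poorly. Existing remedies accept a bias, lose most of the swaps, or use a batch that grows with the energy variance or the data size $N$. We show that this trade-off can be avoided. We track each energy with a dyadic hierarchy of control variates, make the errors Gaussian, and keep them in the Markov state. The resulting chain has exact Gibbs marginals. Its relaxation time is at most $11(T+m)$, where $T$ is that of full-batch replica exchange and $m$ is the longest refresh period. At the step size of single-sample stochastic gradient Langevin dynamics, its whole trajectory can be simulated to high accuracy with polylogarithmically many loss evaluations per iteration. For Lipschitz non-convex losses and two comparable temperatures, replica exchange therefore costs no more per unit of diffusion time than a single mini-batch chain, up to logarithms. Conversely, a sampler whose positions alone form a reversible chain retaining the acceleration needs $\Omega(\sqrt N)$ evaluations per iteration in the worst case, whatever control variates it stores.

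## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) reads only a few data points per iteration (Welling & Teh, 2011), but it needs exponentially long to cross an energy barrier. Replica exchange lets a cold chain trade positions with hotter ones, which can shorten the relaxation time exponentially (Chen et al., 2019; Dong & Tong, 2022; Son, 2026). Deng et al. (2020) combined the two methods and met the following obstacle. If the log swapping ratio is estimated with variance $\sigma^2$, the correction that removes the bias reduces the swapping rate by a factor of about $e^{-\sigma^2/8}$. The replicas are far apart, so $\sigma^2$ stays large however small the step size is.

Deng et al. (2021) reduce $\sigma^2$ with a control variate, namely a snapshot whose full energy is recomputed periodically. Frequent snapshots require frequent passes over the data, and old snapshots require large batches. Balancing the two costs gives $N^{2/3}$ evaluations per iteration with their variance bound, and $\sqrt N$ with the sharper bound in Lemma 1 below. Their image experiments divide the correction by a large factor, which brings back a bias. The question behind that work thus remains: *can replica exchange keep its full acceleration, without bias, at the cost per iteration of SGLD?*

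We answer yes, up to logarithmic factors. Our algorithm keeps snapshots on all dyadic time scales. Because the chain is reversible, the mini-batch variance between two points of a trajectory grows at most linearly in the elapsed time, in any dimension. Each scale therefore has the same small amortized cost. The errors now persist over many swaps, but we show that a suitable correction makes them *exactly unbiased*. We also show that their lifetime is *added to the relaxation time and does not multiply it*. Finally, we prove that $\sqrt N$ is optimal among samplers that imitate a reversible chain on the positions.

| Energy estimator | Evaluations per iteration, up to logarithms |
|---|---|
| Full batch | $N$ |
| Fresh mini-batch | single-sample value of $\sigma^2$ |
| One snapshot | $\sqrt N$, optimal in its class (Theorem 5) |
| Multiscale, with persistent errors | $1$ (Theorems 1 and 2) |

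*Table 1: Cost of keeping a constant fraction of the full-batch swaps, for two comparable temperatures at the step size of single-sample SGLD.*

## 2 Preliminaries

Let $L=\frac1N\sum_{i=1}^N L_i$ be a real-valued energy on a space $\mathcal X$. A *loss evaluation* returns one value $L_i(x)$. Fix $K\ge2$ temperatures $\tau_1<\dots<\tau_K$, and put $\beta_k=1/\tau_k$, $\pi_k\propto e^{-\beta_kL}$ and $\pi=\bigotimes_k\pi_k$. We also write
$$\bar\beta=\frac1K\sum_k\beta_k,\qquad \omega=\sum_k(\beta_k-\bar\beta)^2,\qquad \phi_i=L_i-L .$$

Replica $k$ moves by a $\pi_k$-reversible, positive semidefinite kernel $P_k$, and $P=\bigotimes_kP_k$. Let $\mathsf s_k$ exchange coordinates $k$ and $k+1$. The kernel $S_k$ applies $\mathsf s_k$ with probability $1\wedge e^{(\beta_k-\beta_{k+1})(L(x_k)-L(x_{k+1}))}$. Let $p>0$ be the smallest of the $K-1$ mean acceptance probabilities under $\pi$. *Full-batch replica exchange* is the kernel
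$$Q=\frac12P+\frac1{4(K-1)}\sum_{k<K}S_k+\frac14I .$$
For a reversible kernel write $\mathcal E_Q(f)=\langle f,(I-Q)f\rangle$. Then
$$\mathcal E_Q=\frac12\mathcal E_P+\frac1{4(K-1)}\sum_{k<K}\mathcal D_k,\qquad \mathcal D_k(f)=\frac12\int(f\circ\mathsf s_k-f)^2\,\big(\pi\wedge\pi\circ\mathsf s_k\big). \tag{1}$$
The terms $\mathcal D_k$ carry the acceleration. The *relaxation time* $T$ is the least constant with $\mathrm{Var}_\pi\le T\mathcal E_Q$, and we assume it is finite. Attempting swaps rarely saves data, but it shrinks the terms $\mathcal D_k$ in proportion.

Our only assumption on the noise concerns a single local move.

**Assumption 1 (One-step noise).** There is $\varsigma>0$ such that for each $k$, if $X\sim\pi_k$, $X'\sim P_k(X,\cdot)$ and $i$ is an independent uniform index, then
$$\mathbb P\big(|\phi_i(X')-\phi_i(X)|>\varsigma\lambda\big)\le2e^{-\lambda^2}\qquad\text{for all }\lambda>0 .$$

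For Langevin moves with step size $\eta$ and gradient noise bounded by $G$, one has $\varsigma^2=O(G^2\eta\tau_K)$ in every dimension (Appendix D). Single-sample SGLD uses $\eta\lesssim\tau_1/G^2$, so that gradient noise does not exceed the injected noise. In that regime $\omega\varsigma^2=O(K\tau_K/\tau_1)$. We assume no bound on the variance of the energy estimator itself.

On a convex set $\mathcal X\subseteq\mathbb R^d$, the replica exchange Langevin diffusion (reLD) with swapping intensity $r$ has the Dirichlet form
$$\mathcal E_{\rm reLD}(f)=\sum_k\tau_k\int\|\nabla_kf\|^2d\pi+r\sum_{k<K}\mathcal D_k(f). \tag{2}$$
Let $t_{\rm rel}$ be the least constant with $\mathrm{Var}_\pi f\le t_{\rm rel}\,\mathcal E_{\rm reLD}(f)$ for all bounded smooth $f$.

## 3 Multiscale Variance Reduction in Replica Exchange

Fix $J\ge1$ and put
$$m=2^J,\qquad v=\frac1{\omega(J+1)} .$$
Replica $k$ stores snapshots $y_{k,0}=x_k,y_{k,1},\dots,y_{k,J}$, where level $j$ is renewed about every $2^j$ moves. A reference point $y_{k,J+1}$ is common to all replicas. The replica also stores registers
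$$A_{k,j}=L(y_{k,j})-L(y_{k,j+1})+z_{k,j},\qquad 0\le j\le J, \tag{3}$$
where the errors $z_{k,j}$ are unknown to the algorithm. The sum telescopes:
$$H_k:=\sum_jA_{k,j}=L(x_k)+\sum_jz_{k,j}-L(y_{k,J+1}).$$
The last term cancels in every swap.

A register renewed at temperature $\tau_k$ receives an error with law $\mathcal N(-\beta_kv,v)$. It keeps that error until its next renewal, even if the particle changes temperature in between. If every error were fresh, this shift would be the usual correction of one half of the variance. With old errors, the correction depends on the particle's temperature history.

> **Algorithm 1** Multiscale variance-reduced replica exchange.
>
> **Input** Initial positions $x_1,\dots,x_K$, and parameters $n,J,\varsigma,u,\Lambda$.
>
> At time $t=0$ run Refresh$(J)$. For $t=1,\dots,n$, do one of the following.
>
> - **Parallel sampling** (probability $1/2$). Move each $x_k$ by $P_k$. Draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell\ge j)=2^{-j}$, and run Refresh$(\ell)$.
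> - **Swap** (probability $1/4$). Pick $k<K$ uniformly. With probability $1\wedge e^{(\beta_k-\beta_{k+1})(H_k-H_{k+1})}$, exchange the positions, snapshots and registers of replicas $k$ and $k+1$.
> - **Hold** (probability $1/4$).
>
> **Refresh$(\ell)$** at time $t$:
>
> 1. If $\ell<J$, set $B=3\varsigma u\sqrt{t-t_{\ell+1}}$. If $\ell=J$, set $B=3\varsigma u\sqrt m$ and $y_{k,J+1}\leftarrow x_1$ for all $k$.
> 2. For all $j\le\ell$ and all $k$, set $t_j\leftarrow t$ and $y_{k,j}\leftarrow x_k$.
> 3. Independently for each $k$, draw $A_{k,j}\sim\mathcal N(-\beta_kv,v)$ for $j<\ell$, and set $A_{k,\ell}\leftarrow\mathrm{Gauss}(x_k,y_{k,\ell+1},B)-\beta_kv$.
>
> **Output** The trajectory of positions.

The routine $\mathrm{Gauss}(x,y,B)$ is defined in Appendix C. It uses mini-batches to draw from $\mathcal N(L(x)-L(y),v)$, with accuracy controlled by $\Lambda$. The variance $v$ is prescribed, so no variance is estimated and no normality of the data is assumed. The *ideal algorithm* is Algorithm 1 with these draws made exactly.

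**Variants.** As written, the algorithm schedules no full pass over the data. The *full-pass variant* computes the level-$J$ differences exactly and adds $\mathcal N(0,v)$ noise. Both variants have the same ideal algorithm, and both store $O(\log m)$ points per replica.

**Related work.** The Gaussian correction is the penalty method of Ceperley & Dewing (1999). Keeping estimation errors in the state is the pseudo-marginal idea (Andrieu & Roberts, 2009), and renewing them gradually comes from its block and correlated versions (Tran et al., 2016; Deligiannidis et al., 2018). Multiscale telescoping is used in private counting (Dwork et al., 2010) and in optimization (Zhou et al., 2018; Carmon et al., 2024). Our two rejection samplers follow Gopi et al. (2022) and Chen et al. (2026).

Other exact methods draw a fresh estimate for each decision (Zhang et al., 2020; Sanderski et al., 2026) or expand around a single mode (Cornish et al., 2019). Deng et al. (2023) handle noisy swaps by changing the swap schedule, at the price of a bias. Zhang et al. (2020) prove a batch-size lower bound for stateless acceptance tests and suggest stateful algorithms as a way around it. Theorem 5 allows the implementation arbitrary state, and identifies what must change to go below $\sqrt N$.

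## 4 Theoretical properties

A *particle* is a position followed through the swaps, and $X^h_t$ denotes particle $h$ at time $t$. The first lemma justifies the values of $B$ in Algorithm 1.

**Lemma 1 (Diffusive growth of the noise).** *Let Assumption 1 hold and let $u\ge1$.*

*(a) Run $Q$ or the ideal algorithm in stationarity. With probability at least $1-6KNn^2e^{-u}$,*
$$|\phi_i(X_t^h)-\phi_i(X_s^h)|\le3\varsigma u\sqrt{t-s}\qquad\text{for all }i,\ h\text{ and }0\le s<t\le n .$$

*(b) Suppose $m\ge16K^4\lceil Tu\rceil$ and $112KNm^2e^{-u}<p$. With $\pi$-probability at least $1-56K^2N^2m^2e^{-u}$,*
$$|\phi_i(x_k)-\phi_i(x_1)|\le3\varsigma u\sqrt m\qquad\text{for all }i,k .$$

Part (b) says that the relaxation time already controls the noise between different replicas. This is why no separate bound on the energy variance is needed.

**Lemma 2 (Gaussian energy estimator).** *Let $\Lambda\ge2$. On every input, $\mathrm{Gauss}(x,y,B)$ uses $O(1+B^2\Lambda^2/v)$ loss evaluations in expectation. If $\max_i|\phi_i(x)-\phi_i(y)|\le B$, its output is within total variation $e^{-\Lambda}$ of $\mathcal N(L(x)-L(y),v)$.*

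Our first main result shows that persistent errors cause no bias and only an additive delay. It needs no assumption on the noise. Let $\mu=\bigotimes_{k,j}\mathcal N(-\beta_kv,v)$.

**Theorem 1 (Exponential convergence).** *In the ideal algorithm, $(x,z)$ is a positive semidefinite Markov chain, reversible with respect to $\pi\otimes\mu$. Its relaxation time satisfies*
$$\widetilde T\le11\,(T+m).$$
*The stationary acceptance probability of each pair is at least $0.31$ times its full-batch value.*

The proof is in Appendix B. A direct comparison, which averages the errors over $\mu$, gives only $O(Tm)$. We average instead over a law that is invariant under swaps.

From now on the initial positions have a law $\rho$ with $\|d\rho/d\pi\|_{L^2(\pi)}\le M$. In Theorems 2 and 3 the kernels $P_k$ are given, and we count the evaluations needed for everything else.

**Theorem 2 (Mini-batch approximation).** *Let Assumption 1 hold, let $n\ge m$ and $\varepsilon\in(0,\frac12)$, and set*
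$$\Lambda=\log\frac{4Kn}\varepsilon,\qquad u=2\log\frac{22KNn^2M}{p\,\varepsilon}.$$
*Suppose either that $m\ge16K^4\lceil Tu\rceil$, or that $m\ge N$ and the full-pass variant is used. Then the whole trajectory of Algorithm 1 is within total variation $\varepsilon$ of that of the ideal algorithm. The expected number of loss evaluations, averaged over the $n$ iterations, is*
$$O\big(K\,(1+\omega\varsigma^2u^2\Lambda^2J^2)\big).$$
*In the full-pass variant, $p$ may be replaced by $1$.*

Lemmas 1 and 2 and Theorem 2 are proved in Appendix C. Combining the two theorems gives the total cost.

**Theorem 3.** *Let Assumption 1 hold, let $\varepsilon\in(0,\frac12)$, and put $\Gamma=\log\frac{2KNTM}{p\varepsilon}$. For a suitable variant and parameters, the final positions of Algorithm 1 are within total variation $\varepsilon$ of $\pi$. The run has $O\big((T+\min\{N,K^4T\})\Gamma^2\big)$ iterations, and its expected number of loss evaluations is*
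$$O\Big(K(1+\omega\varsigma^2)\,\big(T+\min\{N,K^4T\}\big)\,\Gamma^8\Big).$$

Here $T$, $M$ and $1/p$ may be replaced by upper bounds. For fixed $K$ and $\omega\varsigma^2$, the total cost is $T$ times logarithms. No sampler can improve the linear dependence on $T$ in general (Remark E1).

We next include the cost of the local moves and express the result through the diffusion.

**Assumption 2 (Lipschitz losses).** The set $\mathcal X\subseteq\mathbb R^d$ is convex with nonempty interior, and $L_i=\psi+f_i$. Each $f_i$ is $G$-Lipschitz. The function $\psi$ is convex and known, and densities on $\mathcal X$ proportional to $e^{-\beta\psi(x)-\|x-y\|^2/(2s)}$ can be sampled.

The $f_i$ need not be convex or smooth. For example, ReLU networks with weight decay and parameters in a box satisfy this assumption.

**Theorem 4 (Langevin moves).** *Let Assumption 2 hold and put $T_*=1+t_{\rm rel}(G^2/\tau_1+Kr)$. A sample within total variation $\varepsilon$ of $\pi$ can be produced with*
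$$\widetilde O\Big(K^2\,\frac{\tau_K}{\tau_1}\,\big(T_*+\min\{N,K^4T_*\}\big)\Big)$$
*loss evaluations in expectation, local moves included. Here $\widetilde O$ hides a fixed power of $\log\frac{2KNT_*M}{p\varepsilon}$.*

The proof is in Appendix D. For two comparable temperatures and $r\le G^2/\tau_1$, the bound is $\widetilde O(1+t_{\rm rel}G^2/\tau_1)$. The single-chain bound of Chen et al. (2026, Theorem 3.4) has the same form, with the relaxation time of the cold diffusion in place of $t_{\rm rel}$. Thus the acceleration of reLD carries over to the number of data points read, on every such landscape.

The analysis of Deng et al. (2021) compares the path of their algorithm with that of an exact replica exchange process. Our last result shows that closeness to such a process is itself expensive.

**Theorem 5 (Lower bound without persistent errors).** *There is a universal $c>0$ with the following property. Let $N\ge16$ be a fourth power, $\alpha\in(0,1]$ and $n\ge\sqrt N/(c\alpha)$. There is a family of data sets on a finite space, with $K=2$ and $(\tau_1,\tau_2)=(1,2)$, whose local moves cost $O(1)$ evaluations and satisfy Assumption 1 with $\varsigma=3$, such that the following holds.*

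*Assign to each data set any $\pi$-reversible kernel $Q'$ on $\mathcal X^2$ with $\mathcal E_{Q'}\ge\alpha\mathcal E_Q$. Suppose that, for every data set, an algorithm outputs $n$ states whose joint law is within total variation $1/4$ of a stationary path of $Q'$. Then on some data set it uses at least $c\,\alpha\,n\sqrt N$ loss evaluations in expectation.*

The algorithm may be adaptive and have unlimited memory. The proof is in Appendix E, where we also show that one snapshot attains the bound up to logarithms. Algorithm 1 avoids the bound because its positions alone are not Markov.

## 5 Conclusion

Noisy energies need not limit replica exchange. With control variates on all time scales and a correction that follows each particle's temperature history, the full-batch acceleration is available at polylogarithmic batch size.

The results have limits. We have not optimized the powers of $K$ and of the logarithms, or the factor $\tau_K/\tau_1$. A cold start can have $\log M$ of order $d$, and the bounds are then polynomial in $d$. The local kernels must be reversible, so the discretization bias of plain SGLD is a separate matter. We report no experiments.

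## A Preliminaries

**Notation.** We identify measures with their densities. The letters $c,C$ denote positive universal constants, and $\mathrm{clip}_a$ is the projection onto $[-a,a]$. A centered variable $Z$ has *variance proxy* $s$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2s/2}$ for all $\lambda$. In that case $\mathbb P(|Z|>\lambda)\le2e^{-\lambda^2/(2s)}$.

We use three standard facts.

- **(F1)** A martingale started at zero with $n$ increments, each lying in a predictable interval of length $2b$, has variance proxy $nb^2$ (Azuma–Hoeffding).
- **(F2)** Under a $1/s$-strongly log-concave law, a centered $G$-Lipschitz function has variance proxy $G^2s$ (Bakry et al., 2014, Chapter 5).
- **(F3)** The $n$-th power of a positive semidefinite reversible kernel with relaxation time $T$ has norm at most $e^{-n/T}$ on centered functions in $L^2$.

The following device is Theorem 3.1 of Chen et al. (2026). We include its short proof.

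**Lemma A1 (Poisson rejection).** *Suppose we can sample $\xi\sim q$ and, given $\xi$, independent copies of a variable $W\in[-1,1]$ with mean $w(\xi)$. Then we can toss a coin with success probability $e^{w(\xi)-1}$ using two copies in expectation. We can also sample from the law proportional to $qe^w$ using at most $2e^2$ copies in expectation.*

*Proof.* Draw $D\sim\mathrm{Poisson}(2)$ and succeed with probability $\prod_{l\le D}(1+W_l)/2$. The success probability is $\mathbb E[((1+w)/2)^D]=e^{w-1}\ge e^{-2}$. Propose from $q$ until the coin succeeds. Wald's identity gives the cost. ∎

## B Exponential convergence with persistent errors

**Proof of Theorem 1.**

**Step 1: the chain.** In the ideal algorithm, Refresh$(\ell)$ replaces the errors $z_{k,j}$ with $j\le\ell$ by independent $\mathcal N(-\beta_kv,v)$ variables. For $j>\ell$ it changes no term of (3). Call this operation $R_\ell$. It is an orthogonal projection in $L^2(\mu)$, and $R_J$ is expectation under $\mu$. Hence $R=\mathbb E R_\ell$ satisfies
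$$0\preceq R\preceq I,\qquad I-R\succeq m^{-1}(I-R_J). \tag{4}$$

The density of $\Pi=\pi\otimes\mu$ is proportional to
$$\exp\Big(-\sum_k\beta_k\Big(L(x_k)+\sum_jz_{k,j}\Big)-\frac{\|z\|^2}{2v}\Big).$$
So the swap in Algorithm 1 is the Metropolis kernel $\widetilde S_k$ for $\Pi$ and the map $(x,z)\mapsto(\mathsf s_kx,\mathsf s_kz)$. Thus $(x,z)$ is Markov, with the reversible, positive semidefinite kernel
$$\widetilde Q=\frac12P\otimes R+\frac1{4(K-1)}\sum_k\widetilde S_k+\frac14I .$$
Its Dirichlet form is $\widetilde{\mathcal E}=\frac12\mathcal E_{P\otimes R}+\frac1{4(K-1)}\sum_k\widetilde{\mathcal D}_k$, where $\widetilde{\mathcal D}_k$ is defined as in (1) with $\Pi$ in place of $\pi$. Since $P$ and $R$ are positive semidefinite contractions,
$$\mathcal E_{P\otimes R}\ge\max\{\mathcal E_{P\otimes I},\ \mathcal E_{I\otimes R}\}. \tag{5}$$
We will also use the pointwise inequality
$$\Pi\wedge\Pi\circ\mathsf s_k\ \ge\ (\pi\wedge\pi\circ\mathsf s_k)\,(\mu\wedge\mu\circ\mathsf s_k). \tag{6}$$

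**Step 2: a swap-invariant average.** Let $\nu=\bigotimes_{k,j}\mathcal N(-\bar\beta v,v)$. This law is invariant under every $\mathsf s_k$, and
$$\int\frac{\nu^2}\mu=e^{(J+1)v\omega}=e,\qquad \int\frac{\nu^2}{\mu\wedge\mu\circ\mathsf s_k}\le\int\frac{\nu^2}\mu+\int\frac{\nu^2}{\mu\circ\mathsf s_k}=2e. \tag{7}$$
For $F\in L^2(\Pi)$ put $\bar F(x)=\int F(x,z)\,\nu(dz)$. Cauchy–Schwarz gives
$$(\bar F(x')-\bar F(x))^2\le e\int(F(x',z)-F(x,z))^2\mu(dz),$$
so $\mathcal E_P(\bar F)\le e\,\mathcal E_{P\otimes R}(F)$ by (5). The invariance of $\nu$ gives
$$\bar F(\mathsf s_kx)-\bar F(x)=\int\big(F(\mathsf s_kx,\mathsf s_kz)-F(x,z)\big)\,\nu(dz).$$
By Cauchy–Schwarz and (7), the square of this quantity is at most
$$2e\int\big(F(\mathsf s_kx,\mathsf s_kz)-F(x,z)\big)^2\,(\mu\wedge\mu\circ\mathsf s_k)(dz).$$
Then (6) yields $\mathcal D_k(\bar F)\le2e\,\widetilde{\mathcal D}_k(F)$. Therefore
$$\mathrm{Var}_\pi\bar F\le T\,\mathcal E_Q(\bar F)\le2eT\,\widetilde{\mathcal E}(F). \tag{8}$$

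**Step 3: the remainder.** Let $F_0(x)$ and $V(x)$ be the mean and variance of $F(x,\cdot)$ under $\mu$. Since $\bar F-F_0=\int(F-F_0)(\nu/\mu-1)\,d\mu$, we have $(\bar F-F_0)^2\le(e-1)V$. By (4) and (5),
$$\|F-\bar F\|^2_{L^2(\Pi)}\le e\int V\,d\pi\le em\,\mathcal E_{I\otimes R}(F)\le2em\,\widetilde{\mathcal E}(F). \tag{9}$$
Combining (8) and (9) gives $\mathrm{Var}_\Pi F\le4e(T+m)\widetilde{\mathcal E}(F)$, and $4e<11$.

**Step 4: acceptance.** The Gaussians $\mu$ and $\mu\circ\mathsf s_k$ have squared Mahalanobis distance $2(\beta_k-\beta_{k+1})^2/\omega\le4$. Hence $\int\mu\wedge\mu\circ\mathsf s_k\ge\mathbb P(|\mathcal N(0,1)|>1)>0.31$. Integrating (6) completes the proof. ∎

## C Mini-batch approximation error

**Proof of Lemma 1(a).** We use the forward–backward martingale decomposition of Lyons & Zheng (1988), in the discrete form of Naor et al. (2006).

Attach a uniformly random permutation of labels to the replicas, and exchange labels at each accepted swap. The labelled chain $Z_t$ is stationary and reversible, and $X^h_t$ is a function of $Z_t$. Fix $i$ and $h$, let $b=\varsigma\sqrt u$, and put
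$$\zeta(Z_t,Z_{t+1})=\mathrm{clip}_b\big(\phi_i(X^h_{t+1})-\phi_i(X^h_t)\big).$$
This function is antisymmetric. A particle changes position only at a local move. By Assumption 1, the probability that clipping occurs for some $i$, $h$ and $t<n$ is at most $2KNne^{-u}$.

Let $g(Z)=\mathbb E[\zeta(Z_0,Z_1)\mid Z_0=Z]$. For $s<t$ define
$$\mathcal M=\sum_{l=s}^{t-1}\big(\zeta(Z_l,Z_{l+1})-g(Z_l)\big),\qquad \mathcal M'=\sum_{l=s}^{t-1}\big(\zeta(Z_{l+1},Z_l)-g(Z_{l+1})\big).$$
The first sum is a martingale, and the second has the same law by reversibility. Moreover,
$$\mathcal M-\mathcal M'=2\sum_{l=s}^{t-1}\zeta(Z_l,Z_{l+1})+g(Z_t)-g(Z_s).$$
By (F1), outside an event of probability $4e^{-u}$ both $|\mathcal M|$ and $|\mathcal M'|$ are at most $b\sqrt{2(t-s)u}$. In that case
$$\Big|\sum_{l=s}^{t-1}\zeta(Z_l,Z_{l+1})\Big|\le b\big(1+\sqrt{2(t-s)u}\big)\le3\varsigma u\sqrt{t-s}.$$
A union bound over the at most $KNn^2$ choices of $(i,h,s,t)$ proves the claim. ∎

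**Proof of Lemma 1(b).** Fix $i$. Put
$$\Phi(x)=\sum_k\phi_i(x_k),\qquad n_0=\lceil Tu\rceil\le m,\qquad D=3K\varsigma u\sqrt{n_0}.$$
The function $\Phi$ is also a sum over particles. By part (a), it changes by more than $D$ in $n_0$ stationary steps of $Q$ with probability at most $6KNm^2e^{-u}$.

Let $\Phi_0$ be a median of $\Phi$, and let $E_-=\{\Phi\le\Phi_0\}$ and $E_+=\{\Phi>\Phi_0+D\}$. By (F3), the probability of starting in $E_-$ and ending in $E_+$ is at least $\frac12\pi(E_+)-e^{-u}$. The lower tail is treated in the same way, so
$$\pi(|\Phi-\Phi_0|>D)\le\delta:=28KNm^2e^{-u}.$$

Resampling coordinate $k$ shows that independent $X,X'\sim\pi_k$ satisfy $|\phi_i(X)-\phi_i(X')|\le2D$ with probability at least $1-2\delta$. By Fubini's theorem there is a number $c_k$ such that $E_k=\{|\phi_i-c_k|\le2D\}$ has $\pi_k(E_k)\ge1-2\delta$.

Passing to a marginal can only increase the overlap of two measures. Thus
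$$\int\pi_k\wedge\pi_{k+1}\ge\int\pi\wedge\pi\circ\mathsf s_k\ge p>4\delta .$$
Hence $E_k$ and $E_{k+1}$ intersect, and $|c_k-c_{k+1}|\le4D$. With probability at least $1-2K\delta$, every $x_k$ lies in $E_k$. On that event,
$$|\phi_i(x_k)-\phi_i(x_1)|\le4KD=12K^2\varsigma u\sqrt{n_0}\le3\varsigma u\sqrt m .$$
A union bound over $i$ finishes the proof. ∎

**The routine $\mathrm{Gauss}(x,y,B)$.** Put $a=2\sqrt\Lambda$. A *batch mean* is the average of $L_i(x)-L_i(y)$ over $\lceil32B^2\Lambda^2/v\rceil$ independent uniform indices.

1. Draw a batch mean $Y_0$.
2. Draw $\xi$ by Lemma A1. Take $q$ to be $\mathcal N(0,1)$ conditioned on $[-a,a]$, and take $W=\xi\,\mathrm{clip}_{1/a}\big((Y-Y_0)/\sqrt v\big)$, where $Y$ is a fresh batch mean for each copy.
3. Return $Y_0+\sqrt v\,\xi$.

**Proof of Lemma 2.** We always have $|W|\le1$, so Lemma A1 gives the cost. Write $\Delta=L(x)-L(y)$ and $U=(Y-Y_0)/\sqrt v$, and set
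$$\theta=\mathbb E[U\mid Y_0]=\frac{\Delta-Y_0}{\sqrt v},\qquad \theta'=\mathbb E[\mathrm{clip}_{1/a}U\mid Y_0].$$
Given $Y_0$, the law of $\xi$ is $\mathcal N(\theta',1)$ conditioned on $[-a,a]$. If it were $\mathcal N(\theta,1)$, the output would be exactly $\mathcal N(\Delta,v)$.

Since $|\theta'|\le1/a$, removing the conditioning costs at most $e^{-(a-1/a)^2/2}\le e^{1-2\Lambda}$ in total variation. By (F1), $U$ has variance proxy $1/(16\Lambda^2)$. Changing the mean therefore costs at most
$$\mathbb E|\theta-\theta'|\le\mathbb E(|U|-1/a)_+\le\int_{1/a}^\infty2e^{-8\Lambda^2\lambda^2}d\lambda\le\tfrac14e^{-2\Lambda}.$$
The total is at most $3e^{-2\Lambda}\le e^{-\Lambda}$. ∎

**Proof of Theorem 2.**

**Accuracy.** Say that a call to Gauss is *valid* if its input satisfies the hypothesis of Lemma 2. Snapshots travel with their particle. So a call at level $\ell<J$ compares the positions of one particle at times $t$ and $t_{\ell+1}$, and Lemma 1(a) applies. A call at level $J$ is covered by Lemma 1(b), whose hypotheses hold by the choice of $m$ and $u$. The full-pass variant makes no such calls and does not need $p$.

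For the stationary ideal algorithm, the probability that some call is invalid is thus at most
$$6KNn^2e^{-u}+56(n+1)K^2N^2m^2e^{-u}\le118K^2N^2n^3e^{-u}\le\frac{\varepsilon^2}{4M^2}.$$
The actual initial law of $(x,z)$ in the ideal algorithm is $\rho\otimes\mu$. By Cauchy–Schwarz, the probability under this law is at most $\varepsilon/2$.

Couple the two algorithms call by call. Until they first differ they have the same inputs, and a valid call separates them with probability at most $e^{-\Lambda}$. There are at most $K(n+1)$ calls. So the trajectories differ with probability at most $\varepsilon/2+K(n+1)e^{-\Lambda}\le\varepsilon$.

**Cost.** The move types and levels are independent across iterations, and they determine $B$. For $\ell<J$, an iteration runs Refresh$(\ell)$ with probability $2^{-\ell-2}$. An iteration renews level $\ell+1$ with the same probability, so $\mathbb E(t-t_{\ell+1})\le2^{\ell+2}$. An iteration runs Refresh$(J)$ with probability $1/(2m)$.

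Each level therefore contributes at most $9\varsigma^2u^2$ to the expected value of $B^2$ in one iteration. By Lemma 2 and $1/v=\omega(J+1)$, the expected cost per replica and iteration is $O(1+\omega\varsigma^2u^2\Lambda^2J^2)$. Full passes add $O(N/m)=O(1)$. The initial refresh costs at most $O(m)$ times this bound, and $m\le n$. ∎

**Proof of Theorem 3.** Let $m$ be the least power of two that is at least $\max\{2,\min\{N,C_0K^4T\Gamma\}\}$, where $C_0$ is a large universal constant. Put $n=\lceil11(T+m)\log(2M/\varepsilon)\rceil$, and apply Theorem 2 with accuracy $\varepsilon/2$. Then $u$, $\Lambda$ and $J$ are $O(\Gamma+\log C_0)$.

If $m\ge N$, use the full-pass variant. Otherwise $m\ge C_0K^4T\Gamma\ge16K^4\lceil Tu\rceil$, provided $C_0$ is large enough. By Theorem 1 and (F3), the ideal algorithm ends within total variation $\frac12Me^{-n/\widetilde T}\le\varepsilon/2$ of $\pi$. Theorem 2 gives the remaining error and the cost. ∎

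## D Langevin moves

Let $P_k$ be the proximal sampler of Lee et al. (2021) with step size $\eta$. From $x$, it draws $Y\sim\mathcal N(x,\eta\tau_kI)$ and then draws $X'$ from the law on $\mathcal X$ given by
$$\nu_Y(x')\propto\exp\Big(-\beta_kL(x')-\frac{\|x'-Y\|^2}{2\eta\tau_k}\Big).$$
This is a two-block Gibbs sampler, so it is $\pi_k$-reversible and positive semidefinite.

**Lemma D1 (Comparison with the diffusion).** *For every $\eta>0$, we have $T\le4+2t_{\rm rel}/\eta+8Kr\,t_{\rm rel}$.*

*Proof.* It suffices to consider bounded $f$. Let $X\sim\pi$ and $Y_k=X_k+\sqrt{\eta\tau_k}\,\xi_k$, with $\xi$ standard Gaussian. Put $g(Y)=\mathbb E[f(X)\mid Y]$. Then $Pf(x)=\mathbb E[g(Y)\mid X=x]$ is bounded and smooth, and
$$\sqrt{\eta\tau_k}\,\nabla_kPf(x)=\mathbb E[g(Y)\xi_k\mid X=x].$$
Bessel's inequality gives
$$\eta\sum_k\tau_k\int\|\nabla_kPf\|^2d\pi\le\mathbb E\,\mathrm{Var}(g(Y)\mid X)=\langle f,(P-P^2)f\rangle\le\mathcal E_P(f).$$
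Since $\mathcal D_k(\cdot)\le2\|\cdot\|^2$ and $\|f-Pf\|^2\le\mathcal E_P(f)$, we also have $\mathcal D_k(Pf)\le2\mathcal D_k(f)+4\mathcal E_P(f)$. Finally,
$$\mathrm{Var}f=\mathrm{Var}(Pf)+\langle f,(I-P^2)f\rangle\le\mathrm{Var}(Pf)+2\mathcal E_P(f).$$
Applying the Poincaré inequality for (2) to $Pf$ yields
$$\mathrm{Var}f\le\big(2+t_{\rm rel}/\eta+4Kr\,t_{\rm rel}\big)\mathcal E_P(f)+2r\,t_{\rm rel}\sum_k\mathcal D_k(f).$$
Comparison with (1) proves the lemma. ∎

**Lemma D2 (Local moves).** *Let Assumption 2 hold, let $\Lambda'\ge2$, and put $\eta=\tau_1/(8G^2\Lambda')$. Then Assumption 1 holds with $\varsigma^2=32G^2\eta\tau_K$. From every state, $P_k$ can be simulated within total variation $e^{-\Lambda'}$ using $O(1)$ loss evaluations in expectation.*

*Proof.* Fix $k$ and $Y$. Let $q\propto\exp(-\beta_k\psi-\|\cdot-Y\|^2/(2\eta\tau_k))$, and put
$$\bar f=\frac1N\sum_if_i,\qquad w=\beta_k\Big(\int\bar f\,dq-\bar f\Big),\qquad \kappa=\beta_k^2G^2\eta\tau_k\le\frac1{8\Lambda'}.$$
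Then $\nu_Y=qe^w/\int e^wdq$, and $\int e^wdq\ge1$ by Jensen's inequality. By (F2), $\int(\nu_Y/q)^2dq\le e^{2\kappa}$.

*Noise.* In stationarity, $X$ and $X'$ are independent draws from $\nu_Y$ given $Y$. The function $\phi_i=f_i-\bar f$ is $2G$-Lipschitz. So under $q\otimes q$, the difference $\phi_i(X')-\phi_i(X)$ has variance proxy $8G^2\eta\tau_k$. Cauchy–Schwarz gives
$$\mathbb P\big(|\phi_i(X')-\phi_i(X)|>\varsigma\lambda\mid Y\big)\le e^{2\kappa}\big(2e^{-2\lambda^2}\big)^{1/2}\le2e^{-\lambda^2}.$$

*Simulation.* Given a proposal $\xi\sim q$, let $U=\beta_k(f_i(\xi')-f_i(\xi))$, with a fresh $\xi'\sim q$ and a fresh uniform $i$. Apply Lemma A1 with $W=\mathrm{clip}_1U$. The output law is proportional to $qe^{w'}$, where $w'=\mathbb E[W\mid\xi]\le1$, while $w=\mathbb E[U\mid\xi]$. By (F2), $U$ has variance proxy $2\kappa$. By Jensen's inequality, the total variation error is at most
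$$\int|e^w-e^{w'}|\,dq\le e\,\mathbb E\big[e^{(|U|-1)_+}-1\big]\le\int_1^\infty2e^{\lambda-2\Lambda'\lambda^2}d\lambda\le e^{-\Lambda'}.\qquad∎$$

**Proof of Theorem 4.** Put $\Gamma_*=\log\frac{2KNT_*M}{p\varepsilon}$, and use Lemma D2 with $\Lambda'=C_1\Gamma_*$. Then $\omega\varsigma^2\le4K\tau_K/\tau_1$, and Lemma D1 gives $T\le16\Lambda'T_*$. Apply Theorem 3 with this bound on $T$ and accuracy $\varepsilon/2$.

The number of iterations satisfies $\log(2Kn/\varepsilon)=O(\Gamma_*+\log C_1)$, which is at most $\Lambda'$ for large $C_1$. Replacing the exact local moves by those of Lemma D2 adds an error of at most $Kne^{-\Lambda'}\le\varepsilon/2$ and a cost of $O(Kn)$. The cost bound of Theorem 2 is unaffected, because it does not depend on the positions. ∎

**Remark D1.** Suppose instead that $\nabla L$ is $C_L$-Lipschitz, $\|\nabla L_i-\nabla L\|\le G$ and $\eta\le1/(2C_L)$. Then $\nu_Y$ is $1/(2\eta\tau_k)$-strongly log-concave, and (F2) gives Assumption 1 with $\varsigma^2=8G^2\eta\tau_K$. So Theorem 3 and Lemma D1 also apply to smooth energies with bounded gradient noise. Chen et al. (2026) implement these local moves with stochastic gradients.

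## E Lower bound

**The data sets.** In this appendix $\ell=N^{1/4}$. Let $\mathcal X=\{1,\dots,n\}\times\{0,\dots,\ell\}$, viewed as $n$ legs of length $\ell$, and let $\upsilon$ be its uniform measure. Draw independent uniform signs $\vartheta_1,\dots,\vartheta_n$. Independently for each leg $b$, draw $(\chi_{b,i})_{i\le N}$ uniformly among the sign vectors with sum $\vartheta_b\sqrt N$. Set
$$L_i(b,j)=\chi_{b,i}\,j,\qquad\text{so that}\qquad L(b,j)=\vartheta_b\,j/\sqrt N,\qquad |L|\le1/\ell .$$

**Local moves.** From $(b,j)$, make one of three proposals with equal probability:

- increase $j$ by one;
- decrease $j$ by one;
- if $j=0$, redraw $b$ uniformly.

An unavailable proposal stays put. Accept $x'$ with probability $\frac12e^{-\beta_k(1+L(x')-L(x))/2}$. This kernel is lazy and $\pi_k$-reversible. The coin of Lemma A1, with $W=1-\beta_k(1+L_i(x')-L_i(x))/2$, implements it at cost $O(1)$. Each $\phi_i$ changes by at most $2$ in a move, so Assumption 1 holds with $\varsigma=3$.

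For $g:\mathcal X\to\mathbb R$, let $g_0$ be the average of $g(b,0)$ over $b$. Then
$$(g(b,j)-g_0)^2\le2\ell\sum_{j'<\ell}\big(g(b,j'+1)-g(b,j')\big)^2+2\big(g(b,0)-g_0\big)^2 .$$
Averaging over $\upsilon$ shows that the proposal chain has relaxation time at most $6\ell(\ell+1)$. The ratios $\pi_k/\upsilon$ and the acceptance probabilities are bounded above and below by positive constants. The gap of $P$ is the smaller of the gaps of $P_1$ and $P_2$. Hence
$$\mathrm{Var}_\pi F\le C\ell^2\,\mathcal E_P(F). \tag{10}$$

**Lemma E1 (Information per evaluation).** *Let $N\ge16$ be a square, and draw the signs as above. If an algorithm makes $\mathsf{cost}$ evaluations, the mutual information between $\vartheta$ and its output is at most $7\,\mathbb E[\mathsf{cost}]/N$.*

*Proof.* Condition on the algorithm's random seed. We may assume that each query reveals a new sign $\chi_{b,i}$. Once a leg has received more than $N/4$ queries, reveal its $\vartheta_b$ as well. This contributes at most $\log2$, and it happens at most $4\,\mathsf{cost}/N$ times. Later queries on that leg carry no information about $\vartheta$.

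Now consider a query on a leg with $l\le N/4$ earlier queries. Given the past and $\vartheta_b=\pm1$, the answer is $+1$ with some probability $\gamma_\pm$. At least $(N-\sqrt N)/2-N/4\ge N/8$ signs of each kind remain, so $\gamma_\pm\in[\frac18,\frac78]$. Also
$$\gamma_+-\gamma_-=\frac{\sqrt N}{N-l}\le\frac4{3\sqrt N}.$$
Bounding relative entropy by the $\chi^2$ divergence, the conditional information in the answer is at most
$$\frac{(\gamma_+-\gamma_-)^2/4}{7/64}<\frac{4.1}N .$$
The chain rule completes the proof, since $4.1+4\log2<7$. ∎

**Proof of Theorem 5.** We show that a path of $Q'$ carries information of order at least $\alpha n/\sqrt N$ about $\vartheta$.

**Step 1: antisymmetric averages have small variance.** For $g:\mathcal X\to\mathbb R$ put $\Psi_g(x)=g(x_2)-g(x_1)$. Let $\pi'=\pi\wedge\pi\circ\mathsf s_1$. Since $|L|\le1/\ell$ and $\beta_1-\beta_2=\frac12$, we have $0\le\pi-\pi'\le\pi/\ell$. For centered $F$, antisymmetry of $\Psi_g$ gives
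$$\int\Psi_gF\,d\pi=\frac12\int\Psi_g\,(F-F\circ\mathsf s_1)\,d\pi'+\int\Psi_gF\,d(\pi-\pi').$$
By Cauchy–Schwarz, (10) and $\mathcal E_{Q'}\ge\alpha\mathcal E_Q$,
$$\Big(\int\Psi_gF\,d\pi\Big)^2\le C\|g\|_{L^2(\upsilon)}^2\Big(\mathcal D_1(F)+\frac{\mathrm{Var}_\pi F}{\ell^2}\Big)\le\frac C\alpha\|g\|^2_{L^2(\upsilon)}\,\mathcal E_{Q'}(F).$$
Thus the centered function $\bar\Psi_g$ satisfies $\langle\bar\Psi_g,(I-Q')^{-1}\bar\Psi_g\rangle\le C\|g\|^2_{L^2(\upsilon)}/\alpha$. For $\lambda\in[-1,1)$ we have $\sum_{s,t=1}^n\lambda^{|s-t|}\le2n/(1-\lambda)$. By the spectral theorem, a stationary path $x(1),\dots,x(n)$ of $Q'$ satisfies
$$\mathrm{Var}\sum_t\Psi_g(x(t))\le\frac{Cn}\alpha\|g\|^2_{L^2(\upsilon)}. \tag{11}$$

**Step 2: the path is correlated with $\vartheta$.** Let $g_b(b',j)=\mathbf 1\{b'=b\}\,j/\ell$ and $w_b=\sum_t\Psi_{g_b}(x(t))$. The vector $w$ is a function of the path alone. We have $\|g_b\|^2_{L^2(\upsilon)}\le1/n$ and $|\pi(\Psi_{g_b})|\le C/n$. So (11) gives $\mathbb E\|w\|^2\le C_2n/\alpha$.

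Next let $g=\sum_b\vartheta_bg_b=\ell L$, and let $\mathrm{Var}_\beta$ denote variance under the law proportional to $e^{-\beta L}$. Differentiating in $\beta$ gives
$$\pi(\Psi_g)=\frac1\ell\int_{1/2}^1\mathrm{Var}_\beta(g)\,d\beta\ge\frac{2c_1}\ell ,$$
because $\mathrm{Var}_\beta(g)\ge\mathrm{Var}_\beta(|g|)=\mathrm{Var}_\beta(j/\ell)$ is bounded below. Hence $\langle\vartheta,w\rangle$ has mean at least $2c_1n/\ell$, and by (11) it has variance at most $Cn/\alpha$.

By hypothesis $\alpha n/\ell^2\ge1/c$. For small enough $c$, the inequalities of Chebyshev and Markov show that the event
$$E=\big\{\langle\vartheta,w\rangle\ge c_1n/\ell,\quad \|w\|^2\le8C_2n/\alpha\big\}$$
has probability at least $3/4$ for every data set. So the algorithm's output satisfies $E$ with probability at least $1/2$.

**Step 3: information.** If $\vartheta$ were independent of the output, Hoeffding's inequality would give $E$ probability at most $e^{-c_2\alpha n/\ell^2}$. By data processing, the mutual information is therefore at least
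$$\frac{c_2\alpha n}{2\ell^2}-\log2\ \ge\ \frac{c_2\alpha n}{4\ell^2},$$
again for small enough $c$. Lemma E1 and $\ell^2=\sqrt N$ give $\mathbb E[\mathsf{cost}]\ge c_2\alpha n\sqrt N/28$. Some data set has at least this expected cost. ∎

**Remark E1 (Linear cost in $T$ is necessary).** Take a single leg, of length $\ell=\sqrt N$. Then $L(j)=\vartheta j/\ell$ is bounded by $1$, and (10) gives $T=O(N)$. The means of $j/\ell$ under the two possible cold Gibbs measures differ by a constant. So any sample of sufficiently small constant error carries constant information about $\vartheta$. By Lemma E1 it costs $\Omega(N)=\Omega(T)$ evaluations.

**Remark E2 (Theorem 5 is tight up to logarithms).** Keep one snapshot per particle, and recompute its energy exactly every $m$ iterations. At each swap, call Gauss afresh for both particles with $B=3\varsigma u\sqrt m$ and $v=1/\omega$. Subtract $\beta_kv$ from each estimate, decide the swap, and discard the estimates.

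The ideal version of this algorithm is a reversible chain on the positions. By (6) and Step 4 of Appendix B, its Dirichlet form is at least $0.31\,\mathcal E_Q$. The proof of Lemma 1(a) and the coupling in Theorem 2 apply unchanged. For fixed $K$ and $\omega\varsigma^2$, the cost per iteration is $O(N/m)+\widetilde O(m)$, which is $\widetilde O(\sqrt N)$ at $m=\sqrt N$.
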